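\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prp}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mc}{\mathcal}
\newcommand{\ssum}{\sideset{}{^*}\sum}

\title{Self-averaging and Gaussian fluctuations of the Hopfield retrieval states up to the de Almeida--Thouless and spinodal lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica-symmetric theory of the Hopfield network assumes that the order parameters self-average. In the retrieval phase, this has been proved at the optimal rate $N^{-1/2}$ only for small loads. We determine exactly where it holds, at any positive load and temperature, with binary or Gaussian non-retrieved patterns. We fix a solution of the Amit--Gutfreund--Sompolinsky (AGS) equations with positive Mattis magnetization, and we condition the Gibbs measure on a small window around it. Two results follow.

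(i) The order parameters lie within $O(N^{-1/2})$ of their AGS values, in fourth moment, \emph{if and only if} the solution satisfies the strict de Almeida--Thouless inequality and a strict longitudinal (spinodal) inequality. Metastable states are included.

(ii) In that case they satisfy exponential inequalities and a joint central limit theorem, with explicit magnetic and spin-glass susceptibilities.

The conditioning can be removed if a field acts along the pattern and the solution is the unique equilibrium one. The proof combines a sum rule, which bounds the network from below by a hard and a soft spin glass, with an upper bound for two coupled replicas of this non-convex model.
\end{abstract}

\section{Introduction}

The phase diagram drawn by Amit, Gutfreund and Sompolinsky (AGS) \cite{AGS} for the Hopfield network \cite{Hop} rests on one premise: in a retrieval state, the Mattis magnetization and the replica overlaps do not fluctuate. AGS also predicted where the premise is correct. The retrieval solution should describe a state of the network between the spinodal line, where it disappears, and the de Almeida--Thouless (AT) line \cite{AT}, where replica symmetry breaks.

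Agliari, Barra, Bianco, Fachechi and Pallara \cite{ABBFP} made the premise quantitative. Their \emph{self-averaging property} (SAP) at order four asks that the order parameters, centered and multiplied by $\sqrt N$, have bounded fourth moments. They take it as a hypothesis. Here we prove that the retrieval states have this property exactly under the stability conditions of AGS, and we find the limiting law of the fluctuations.

The plan has three steps. First, we bound the pressure of the state from below, using the sum rule of \cite{ABBFP}, which compares the network with a hard and a soft Sherrington--Kirkpatrick (SK) model. The AT condition of that hard SK model is precisely the AT condition of the network, so Lopatto's theorem \cite{Lop} evaluates the bound in the whole region of interest. Next, we bound from above the pressure of two replicas with a prescribed overlap. The usual Guerra--Talagrand argument is unavailable because the model is not convex, and we instead exchange blocks of patterns for an external field. The two bounds show that wrong values of the order parameters are exponentially unlikely. Finally, cavity equations turn this estimate into a sharp one.

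The paper is organized as follows. Sec.~\ref{s2} contains the definitions and the known theorems that we use. The results are stated in Sec.~\ref{s3} and proved in Sec.~\ref{s4}, and Sec.~\ref{s5} discusses what remains open. App.~\ref{app} contains the estimates specific to binary patterns.

\paragraph{Known results and new contributions.}
\begin{itemize}
\item[\it i)] \emph{The pressure.} Barra and Durante \cite{BD} proved that its limit exists. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM} gave a Parisi formula for it, and one for Gaussian patterns was announced in \cite{CCM}. The formula is studied numerically in \cite{AF}. These results concern the leading exponential order and do not determine the fluctuations of the overlaps.
\item[\it ii)] \emph{The order parameters.} Pastur, Shcherbina and Tirozzi \cite{PST} derived the AGS equations from a concentration hypothesis. Bovier and Gayrard \cite{BG} localized the retrieval states at small load. Talagrand \cite{T98,T00,Tbook} proved replica symmetry, exponential inequalities and convergence of moments in a region which, at low temperature, requires a small load. For the SK model, Kusuoka and Nakajima \cite{KN} recently obtained optimal concentration and a central limit theorem in the whole strict AT region.
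\end{itemize}
The closest works to ours are \cite{T00} and \cite{KN}. We add the following.
\begin{itemize}
\item[\it a)] \emph{A necessary and sufficient condition for the SAP of a retrieval state}, and a central limit theorem under that condition, with no smallness assumption on the load.
\item[\it b)] \emph{A bound of Guerra--Talagrand type for two coupled copies of the network.} It builds on Mourrat's use of synchronization in non-convex models \cite{Mou}, on the convexity of the scalar spherical functional found by Chen and Mourrat \cite{CM}, and on the Poisson interpolation of Franz and Leone \cite{FL}.
\end{itemize}
The general scheme, a two-replica bound followed by a cavity bootstrap, is Talagrand's \cite[Ch.~13]{Tbook}.

\section{Hopfield networks: retrieval states and auxiliary models}\label{s2}

\begin{Def}[Hopfield model]
Let $\alpha,\beta>0$, $h\ge0$ and $K=\lfloor\alpha N\rfloor$. The pattern to be retrieved is binary, and by a gauge transformation we take it to be $(1,\dots,1)$. The other patterns have i.i.d.\ entries $\xi_i^\mu$, $i\le N$, $\mu\le K$, either uniform on $\{\pm1\}$ or standard Gaussian. With $m_\sigma=N^{-1}\sum_i\sigma_i$, the Gibbs measure on $\{\pm1\}^N\times\R^K$ is proportional to
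\begin{equation}\label{gibbs}
\exp\Big(\frac{\beta N}{2}m_\sigma^2+hNm_\sigma+\sqrt{\frac\beta N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu\Big)\gamma(dz),
\end{equation}
where $\gamma$ is the standard Gaussian measure. The order parameters of replicas $(\sigma^a,z^a)$ are
\[
m_a=m_{\sigma^a},\qquad q_{ab}=\frac{\sigma^a\cdot\sigma^b}{N},\qquad p_{ab}=\frac{z^a\cdot z^b}{K}.
\]
\end{Def}

Integrating out $z$ gives the usual Hopfield measure. Given $\sigma$, the hidden units $z_\mu$ are independent Gaussians with unit variance and mean $S_\mu=\sqrt{\beta/N}\sum_i\xi_i^\mu\sigma_i$.

\begin{Def}[AGS solution]
Given $(m,q)\in(0,1)^2$ with $\beta(1-q)<1$, and a standard Gaussian $g$, set
\[
\tau=\frac1{1-\beta(1-q)},\quad p=\beta q\tau^2,\quad \rho=p+\tau,\quad b=\beta m+h,\quad U=b+\sqrt{\alpha\beta p}\,g,\quad T=\tanh U.
\]
The pair is an AGS solution if $m=\E T$ and $q=\E T^2$. Its pressure is
\begin{equation}\label{AGS}
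A=-\frac{\beta m^2}{2}+\E\log2\cosh U+\frac\alpha2\Big[1+\log\tau-(1-\beta)\tau+\frac p\tau-p\Big].
\end{equation}
\end{Def}

\begin{Def}[Strict stability]
Put $\kappa=\alpha\beta^2(\tau^2-2\tau p)$ and
\[
a_1=\E(1-T^2),\quad a_2=\E\,T(1-T^2),\quad a_3=\E(1-T^2)(1-3T^2),\quad a_4=\E(1-T^2)^2,
\]
\[
\lambda=\alpha\beta^2\tau^2a_4,\qquad \mc N=a_1(1-\kappa a_3)-2\kappa a_2^2,\qquad \mc D=(1-\beta a_1)(1-\kappa a_3)+2\beta\kappa a_2^2.
\]
The solution is strictly stable if $\lambda<1$ and $\mc D>0$.
\end{Def}

\begin{Rmk}
The equation $\lambda=1$ is the AT line. The quantity $\mc D=1-\kappa a_3-\beta\mc N$ is the Jacobian determinant of the AGS equations, which vanishes on the spinodal line. For $\beta>1$ and small $\alpha$, a strictly stable solution is obtained by perturbing the Curie--Weiss one. Numerically, the region between the two lines extends to $\alpha\approx0.138$ at $h=0$ \cite{AGS,AF}. We make no use of its shape.
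\end{Rmk}

\begin{Def}[Retrieval state]
The retrieval state with window $(\varepsilon,\delta)$ is the measure \eqref{gibbs} conditioned on
\[
|m_\sigma-m|\le\varepsilon,\qquad \max_\mu|z_\mu|\le\delta\sqrt N .
\]
The second constraint says that no other pattern is condensed. We write $\langle\cdot\rangle$ for the average over independent replicas from this state, $\nu=\E\langle\cdot\rangle$, and $\|\cdot\|_r$ for the norm of $L^r(\nu)$. The \emph{deviations} are
\[
x_a=m_a-m,\qquad y_{ab}=(q_{ab}-q)1_{a\ne b},\qquad w_{ab}=p_{ab}-\bar P_{ab},\qquad\text{where }\bar P_{ab}=p+\tau1_{a=b}.
\]
A statement holds \emph{for small windows} if it holds for all small enough $\varepsilon>0$ and all $0<\delta\le\delta_0(\varepsilon)$.
\end{Def}

We now recall what we need about the hard and soft spin glasses. Let $J_{ij}$ be i.i.d.\ standard Gaussians, and let $\Sigma\subset\{\pm1\}^N$. Set
\begin{align*}
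A_N^{SK}(\Sigma)&=\frac1N\E\log\sum_{\sigma\in\Sigma}\exp\Big(\frac{\beta_1}{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j+bNm_\sigma\Big),\\
A_K^{sSK}&=\frac1K\E\log\int\exp\Big(\frac{\beta_2}{\sqrt{2K}}\sum_{\mu,\mu'}J_{\mu\mu'}z_\mu z_{\mu'}-\frac{\beta_2^2|z|^4}{4K}+\frac{\beta|z|^2}2\Big)\gamma(dz).
\end{align*}
Throughout, $\beta_1=\sqrt\alpha\,\beta\tau$ and $\beta_2=1/\tau$. These values satisfy
\[
\beta_1\beta_2=\sqrt\alpha\,\beta,\qquad \beta_1^2q=\alpha\beta p,\qquad \beta_1^2a_4=\lambda,\qquad 1-\beta+\beta_2^2p=\beta_2 .
\]
Thus $q$ and $p$ solve the replica-symmetric equations of the two models, and $\lambda$ is the AT parameter of the hard one.

\begin{Thm}[Sum rule: {\cite[Prop.~2]{ABBFP}}]\label{sumrule}
For Gaussian patterns, let $Z(\Sigma)$ be the mass of $\Sigma\times\R^K$ under \eqref{gibbs}. Then
\[
\frac1N\E\log Z(\Sigma)\ge A_N^{SK}(\Sigma)+\frac KNA_K^{sSK}-\frac{\beta_1^2}4-\frac{\beta m^2}2 .
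\]
\end{Thm}

This is stated in \cite{ABBFP} for the full cube and $h=0$. The derivative along their interpolation is the average of $\frac\beta2(m_1-m)^2+\frac{K}{4\alpha N}(\beta_1q_{12}-\sqrt\alpha\beta_2p_{12})^2+\frac{\beta_1^2}{4}(1-\frac K{\alpha N})q_{12}^2$. That computation is unaffected by a fixed weight on $\sigma$, so it gives the form above.

\begin{Thm}[Hard SK: Lopatto {\cite[Thm.~1.1, Props.~5.4, 5.6]{Lop}}]\label{hard}
If $\lambda\le1$, then $A_N^{SK}(\{\pm1\}^N)\to\E\log2\cosh U+\beta_1^2(1-q)^2/4$. Moreover, let $U_s=U+\sqrt s\,g_1$, and let $\E_1$ average over the independent standard Gaussian $g_1$. Then for all $s\ge0$,
\begin{equation}\label{lop}
\E\,\frac{\E_1[\tanh^2U_s\,\cosh U_s]}{\E_1\cosh U_s}\le q+\frac s{\beta_1^2}.
\end{equation}
\end{Thm}

\begin{Thm}[Soft SK: Barra--Genovese--Guerra--Tantari \cite{BGGT}]\label{soft}
As $K\to\infty$, $A_K^{sSK}\to\frac p{2\tau}+\frac{p^2}{4\tau^2}+\frac12\log\tau$.
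\end{Thm}

The next statement concerns vector spins $\sigma_i\in\{\pm1\}^d$, with overlap matrices $Q_{ll'}=N^{-1}\sum_i\sigma_i^l(\sigma_i^{l'})^{\mathsf T}$.

\begin{Thm}[Synchronization: Panchenko \cite{Pvec}, {\cite[Chs.~2, 3]{Pbook}}]\label{sync}
There are centered Gaussian perturbations $H_{N,\theta}(\sigma)$, with variance $o(N)$ uniformly in a random parameter $\theta$, that have the following property. Add them to independent random Hamiltonians defined on sets where $Q_{11}$ is constant. Assume that the log-partition functions have $L^1$ fluctuations $O(\sqrt N)$, uniformly in $\theta$. Given uniformly bounded functions $\psi_N$, one can choose $\theta_N$ with $\psi_N(\theta_N)\ge\E_\theta\psi_N-o(1)$ such that every subsequential limit in law of $(Q_{ll'})$ has the form $(\mathsf q(u_{ll'}))$. Here $\mathsf q$ is a nondecreasing path of positive semidefinite matrices on $[0,1]$, and $(u_{ll'})$ is the overlap array of the Ruelle cascade with $u_{12}$ uniform and $u_{ll}=1$.
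\end{Thm}

The last result is used only for Cor.~\ref{equil}.

\begin{Thm}[Finitely many binary fields: {\cite[Thms.~1.3, 1.4]{ABCHIM}}]\label{fields}
Take $\alpha N+O(1)$ Gaussian patterns. In \eqref{gibbs}, replace the two terms in $m_\sigma$ by $\sum_i\sum_{j\le k}v_j\epsilon_i^j\sigma_i$, where $v\in\R^k$ and the $\epsilon_i^j$ are independent uniform signs. The quenched pressure converges locally uniformly in $v$. If $F$ denotes the limit for $k=1$, then the limit for any $k$ is at most $F(|v|)$.
\end{Thm}

\section{Main results: self-averaging and fluctuations in AGS theory}\label{s3}

Fix $\alpha,\beta>0$, $h\ge0$, an AGS solution, and either binary or Gaussian patterns.

\begin{Thm}[Sharp criterion for self-averaging]\label{main}
The following are equivalent.
\begin{itemize}
\item[(i)] For small windows, the SAP at order four holds: $\nu(x_1^4+y_{12}^4+w_{12}^4)=O(N^{-2})$.
\item[(ii)] The solution is strictly stable.
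\item[(iii)] For small windows, there are $C',c'>0$ such that, for all large $N$ and all $t\ge0$,
\[
\nu\big(|x_1|+|y_{12}|+|w_{11}|+|w_{12}|\ge t\big)\le C'e^{-c'N\min(t^2,t)}.
\]
\end{itemize}
\end{Thm}

In particular, the SAP at order four implies the SAP at every order.

\begin{Thm}[Gaussian fluctuations]\label{clt}
Let the solution be strictly stable. For small windows, the deviations have means $O(1/N)$. Under $\nu$, any finite subfamily of $\sqrt N(x_a,y_{ab},w_{ab})$ converges in law, and with all its moments, to a centered Gaussian family. The covariance is $(1-\mc M)^{-1}\mc C$, with $\mc M$ and $\mc C$ given in Def.~\ref{MC}. In particular,
\begin{align*}
\chi_N&:=\frac1N\sum_{i,j}\E\big(\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle\big)\longrightarrow\frac{\mc N}{\mc D},\\
\chi_N^{SG}&:=\frac1N\sum_{i,j}\E\big(\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle\big)^2\longrightarrow\frac{a_4}{1-\lambda}.
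\end{align*}
\end{Thm}

\begin{Cor}[Equilibrium]\label{equil}
Let the solution be strictly stable, and suppose that $b$ is the only maximizer of $F(b')-(b'-h)^2/(2\beta)$ over $b'\ge0$. If $h>0$, then Thm.~\ref{main}(iii) and Thm.~\ref{clt} hold for the unconditioned Gibbs measure. If $h=0$ and the patterns are Gaussian, they hold for the Gibbs measure conditioned on $m_\sigma>0$.
\end{Cor}

\begin{Rmk}
In \cite{ABBFP} the SAP is assumed along the whole interpolation towards the two spin glasses. At that endpoint the symmetry $z\to-z$ makes the mean of $p_{12}$ vanish, so $p_{12}$ cannot concentrate there at $p>0$. We therefore study the property for the network itself, and use the sum rule only as an inequality.
\end{Rmk}

\section{Interpolation and cavity strategy: proof of the main theorems}\label{s4}

Constants $C,c$ depend on $\alpha,\beta,h$, the AGS solution and the number of replicas. Constants $C',c'$ may also depend on the window. None depends on $N$ or on the order of a moment. We take $\delta\le1$ and $N$ large.

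Given $\xi$ and $\sigma$, conditioning on the window makes each $|z_\mu|$ stochastically smaller. Also $\sum_\mu S_\mu^2\le\beta\|\xi\|_{\rm op}^2$. The usual tail bound for $\|\xi\|_{\rm op}$ therefore gives $L\ge\rho+2$ such that, with or without the window,
\begin{equation}\label{radial}
\nu(p_{11}\ge t)\le e^{-cNt}\qquad(t\ge L-1).
\end{equation}
Hence none of the assertions of Thms.~\ref{main} and \ref{clt} changes if the constraint $p_{11}\le L$ is added to the window. \emph{We add it from now on}, so that all deviations are bounded.

For a deterministic set $\mc A$ of configurations of one or two replicas, let $Z(\mc A)$ be its unnormalized mass. If the $p_{aa}$ are bounded on $\mc A$, then $\log Z(\mc A)$ is convex and $C\sqrt N$-Lipschitz in $\xi$. For both kinds of patterns it follows that
\begin{equation}\label{conc}
\mathbb P\big(|\log Z(\mc A)-\E\log Z(\mc A)|\ge Nt\big)\le Ce^{-cNt^2}.
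\end{equation}

\subsection{An upper bound for coupled replicas}

In this subsection the patterns are Gaussian and $d\in\{1,2\}$. Let $P$ be a positive semidefinite $d\times d$ matrix. Let $\mc A_\eta$ be the set of $d$-tuples with $|m_a-m'|\le\eta$, $|q_{12}-u|\le\eta$ and $|p_{ab}-P_{ab}|\le\eta$. The \emph{local pressure} is
\[
A_d(m',u,P)=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac1N\E\log Z(\mc A_\eta).
\]
For $d=1$, the variable $u$ and the multiplier $\vartheta$ below are absent. If $P$ is singular then $A_d=-\infty$, because the constraint on $z$ has Gaussian measure at most $(C\eta)^{K/2}$.

\begin{Prp}\label{upper}
Write $P=P_0+P_1+P_2$ with $P_0,P_1\succeq0$ and $P_2\succ0$, and put $P_*=P_2+\frac12P_1$. Let $g^j\sim\mc N(0,P_j)$ be independent, with expectations $\E_j$. For all $b',\vartheta\in\R$,
\begin{equation}\label{ub}
A_d(m',u,P)\le d\Big(\frac{\beta m'^2}2+(h-b')m'\Big)-\vartheta u+\mc P+\alpha\mc E,
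\end{equation}
where
\begin{align*}
\mc P&=2\,\E_0\log\E_1\Big[\Big(\E_2\sum_{s\in\{\pm1\}^d}e^{\,b'\sum_as_a+\vartheta s_1s_2+\sqrt{\alpha\beta}\,s\cdot(g^0+g^1+g^2)}\Big)^{1/2}\Big],\\
2\mc E&=d-\tr P-\log\det P_2+2\log\det P_*+\tr(P_*^{-1}P_0).
\end{align*}
\end{Prp}

\begin{proof}
Here constants may depend on the $P_j$, $b'$ and $\vartheta$. We view $\sigma_i$ and $z_\mu$ as vectors of $\R^d$. Since $q_{12}$ takes at most $N+1$ values, \eqref{conc} lets us restrict $\sigma$ to a set $\Sigma$ on which $Q=N^{-1}\sum_i\sigma_i\sigma_i^{\mathsf T}$ is constant. On $\Sigma$ the terms in $m_\sigma$ equal $dN(\beta m'^2/2+hm')+O(\eta N)$, and we leave them out.

\emph{Step 1: blocks.} The Gram matrix of a family of vectors $z_\mu$ is the average of $z_\mu z_\mu^{\mathsf T}$. Let $Z$ be the partition function in which the Gram matrix $G$ of all the $z_\mu$ lies between $e^{-\eta}P$ and $e^\eta P$. It suffices to bound $Z$. Split the hidden units into $B=K/M$ blocks of a large fixed size $M$. Let $\Omega\subset(\R^d)^M$ be the bounded set where the Gram matrix lies between $e^{-3\eta}P$ and $e^{3\eta}P$. Let $Z'$ be the partition function in which every block belongs to $\Omega$.

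Under the averaged Gibbs measure of $Z$, the law of $z$ is invariant under rotations of $\R^K$. Given $G$, it is thus the law of $(G^{1/2}\tilde G^{-1/2}\tilde z_\mu)_\mu$, where $\tilde z$ is standard Gaussian with Gram matrix $\tilde G$. For large $M$, with probability at least $2^{-B}$, every block of $\tilde z$ has Gram matrix between $e^{-\eta/2}I$ and $e^{\eta/2}I$. On this event every block of $z$ is in $\Omega$. Hence $\E\min(1,Z'/Z)\ge2^{-B}$, and $Z'\ge2^{-B-1}Z$ with probability at least $2^{-B-1}$. By \eqref{conc},
\begin{equation}\label{blocks}
\E\log Z\le\E\log Z'+CN/\sqrt M .
\end{equation}
If $M$ does not divide $K$, require also $|\tilde z_\mu|\le1$ for the leftover units. They then contribute $O(\sqrt N)$, and we ignore them.

\emph{Step 2: the interpolating system.} Let $(v_\omega)_{\omega\in\mathbb N}$ be Poisson--Dirichlet weights of parameter $1/2$. Let $g_i^0$ and $g^1_{i,\omega}$ be independent copies of $g^0$ and $g^1$. With the perturbation of Thm.~\ref{sync}, define
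\begin{multline*}
\varphi(j,t)=\E\log\sum_{\omega}v_\omega\sum_{\sigma\in\Sigma}\int_{\Omega^j}\gamma(dz)\exp\Big(\sqrt{\frac\beta N}\sum_{i}\sum_{\mu\le jM}\xi_i^\mu\,\sigma_i\cdot z_\mu\\
+\sqrt{\frac{\beta t}N}\sum_i\sigma_i\cdot(g_i^0+g^1_{i,\omega})+\frac{\beta t}2\tr(QP_2)+H_{N,\theta}(\sigma)\Big).
\end{multline*}
We claim that, uniformly in $j\le2B$ and $t\le K$,
\begin{equation}\label{claim}
\E_\theta\big[\varphi(j+1,t)-\varphi(j,t)-M\partial_t\varphi(j,t)\big]\le M(\mc E+C\eta)+o(1).
\end{equation}
The increment in $j$ is uniformly bounded, by Jensen's inequality. Gaussian integration by parts gives
\[
\partial_t\varphi=\frac\beta2\Big(\tr(QP)-\E\big\langle\tr\big(Q_{12}(P_0+1_{\omega^1=\omega^2}P_1)\big)\big\rangle_{j,t}\Big).
\]
The invariance of the Poisson--Dirichlet weights has two consequences. First, $\E\langle1_{\omega^1=\omega^2}\rangle_{j,t}=1/2$. Second, the log-partition function is within $O(1)$, in $L^1$, of an $O(\sqrt N)$-Lipschitz function of the Gaussians that do not depend on $\omega$. So Thm.~\ref{sync} applies to the marginal law of $\sigma$.

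Take any sequence $(j_N,t_N)$, let $\psi_N$ be the bracket in \eqref{claim}, and pass to a subsequence with limiting path $\mathsf q$. We still write $Q=\mathsf q(1)$. Put $\pi(s)=P_0+1_{s\ge1/2}P_1$. The function $\tr(\mathsf q(s)P_1)$ is nondecreasing, so its integral over an event of probability $1/2$ is at most its integral over $[1/2,1]$. Therefore
\begin{equation}\label{dt}
\liminf\partial_t\varphi\ge\mc I(\mathsf q):=\frac\beta2\Big(\tr(QP)-\int_0^1\tr(\mathsf q(s)\pi(s))\,ds\Big).
\end{equation}
The increment in $j$ is a continuous functional of the law of $(Q_{ll'})$, by the polynomial approximation of \cite[Thm.~1.3]{Pbook}. Call its limit $\mc B(\mathsf q)$. To prove \eqref{claim}, it is enough to show that $\mc B(\mathsf q)\le M(\mc I(\mathsf q)+\mc E+C\eta)$ for right-continuous step paths $\mathsf q$.

\emph{Step 3: one block.} Set $\Lambda(s)=P_*^{-1}+\beta\int_{(0,s]}v\,d\mathsf q(v)$. These matrices are positive definite and uniformly bounded. On $\Omega$,
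\[
\sum_\mu z_\mu^{\mathsf T}(\Lambda(1)-I)z_\mu\le M\tr\big((\Lambda(1)-I)P\big)+CM\eta .
\]
Use this to change the precision matrix of each $z_\mu$ from $I$ to $\Lambda(1)$, and then drop the constraint $\Omega$. The cascade recursion \cite[Thm.~2.9]{Pbook}, with exponent $1$ for the jump of $\mathsf q$ at $s=1$, now factorizes over $\mu$. At a jump $s>0$, with $g\sim\mc N(0,\beta(\mathsf q(s)-\mathsf q(s-)))$, it reads
\[
\frac1s\log\E\, e^{\frac s2(\zeta+g)^{\mathsf T}\Lambda(s)^{-1}(\zeta+g)}=\frac12\zeta^{\mathsf T}\Lambda(s-)^{-1}\zeta+\frac1{2s}\log\frac{\det\Lambda(s)}{\det\Lambda(s-)} .
\]
Summation by parts gives
\[
\frac2M\mc B(\mathsf q)\le\tr\big((\Lambda(1)-I)P\big)+\beta\tr(P_*\mathsf q(0))+\log\det P_*+\int_0^1\log\det(P_*\Lambda(s))\frac{ds}{s^2}+C\eta .
\]
Apply $\log\det E\le\tr E-d$, with $E=P_*\Lambda(s)$ for $s<1/2$ and $E=P_2\Lambda(s)$ for $s\ge1/2$. The resulting bound is affine in the measure $d\mathsf q$, where $\mathsf q(0)$ counts as an atom at $0$. Its constant term is $2\mc E+C\eta$. The coefficient of $d\mathsf q(v)$ is
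\[
\beta\big[vP+(1-v)P_2+(\tfrac12-v)_+P_1\big]=\beta\Big[P-\int_v^1\pi(s)\,ds\Big].
\]
So the linear part equals $2\mc I(\mathsf q)$, and \eqref{claim} is proved.

\emph{Step 4: integration.} Let $\Pi_s$ be Poisson with mean $sB$. The derivative of $s\mapsto\E_{\theta,\Pi}\,\varphi(\Pi_s,(1-s)K)$ is $B$ times the average of the left side of \eqref{claim}. The increments are bounded and $\Pi_1=B+O(\sqrt N)$ in $L^1$. Integrating over $s\in[0,1]$ and removing the perturbation, we get
\[
\E\log Z'\le\varphi(0,K)+K(\mc E+C\eta)+o(N).
\]
In $\varphi(0,K)$, insert the multipliers $b'$ and $\vartheta$ and extend the sum to all $\sigma$. It factorizes over the sites, and $\varphi(0,K)\le N(\mc P-db'm'-\vartheta u+C\eta)+o(N)$. Now use \eqref{blocks}, and let $N\to\infty$, $M\to\infty$ and $\eta\to0$, in this order.
\end{proof}

\subsection{Large deviations of the order parameters}

For $|m'|<1$ and $p'\ge0$, define
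\[
\phi(b',p')=\E\log2\cosh(b'+\sqrt{\alpha\beta p'}\,g),\qquad \ell(m',p')=\min_{b'}\,[\phi(b',p')-b'm'].
\]
The concavity in the next lemma is the simplest case of a property found in \cite{BM}.

\begin{Lem}\label{concave}
The function $\ell$ is strictly concave in $p'$. Moreover, $\lambda<1$ implies $\mc N>0$.
\end{Lem}

\begin{proof}
Let $k=\partial_{b'}^2\phi$. The heat equation for $\phi$ gives $\partial_{p'}^2\ell=(\alpha\beta/2)^2\,k\,\partial_{b'}^2\log k$. With $s=\alpha\beta p'>0$, we have $\partial_{b'}^2\log k=-1/s+V/s^2$, where $V$ is the variance of the density proportional to $\cosh^{-2}(t)\,e^{-(t-b')^2/2s}$. The Brascamp--Lieb inequality gives $V<s$, which proves strict concavity.

At the AGS solution, the same inequality reads $a_5:=a_3+2a_2^2/a_1>0$. By Cauchy--Schwarz, $a_2^2\le a_1\E\,T^2(1-T^2)$, so $a_5\le a_4$. Since $\kappa\le\alpha\beta^2\tau^2$, we get $\kappa a_5\le\lambda$. Hence $\mc N=a_1(1-\kappa a_5)>0$.
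\end{proof}

\begin{Prp}\label{ldp}
Let the solution be strictly stable. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\eta>0$ and $\delta\le\delta_0(\varepsilon,\eta)$,
\[
\nu\big(|x_1|+|y_{12}|+|w_{11}|+|w_{12}|\ge\eta\big)\le C'e^{-c'N}.
\]
\end{Prp}

\begin{proof}
The patterns are Gaussian in Steps 1--3.

\emph{Step 1: the window has pressure at least $A$.} Guerra's bound \cite{Gue} says that the SK pressure in a field $b'$ is at most $\phi(b',p)+\beta_1^2(1-q)^2/4$. By Thm.~\ref{hard}, equality holds in the limit at $b'=b$. The limit is convex in $b'$, so it is differentiable at $b$, with derivative $m$. The SK magnetization therefore concentrates at $m$, and restricting to $\Sigma=\{|m_\sigma-m|\le\varepsilon\}$ does not change the limit. By Thms.~\ref{sumrule} and \ref{soft},
\[
\liminf\frac1N\E\log Z(\Sigma)\ge\E\log2\cosh U+\frac{\beta_1^2}4(q^2-2q)+\alpha\Big(\frac p{2\tau}+\frac{p^2}{4\tau^2}+\frac{\log\tau}2\Big)-\frac{\beta m^2}2=A .
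\]
The last equality uses $1-(1-\beta)\tau=p/\tau$ and $p/\tau-p=-\beta(1-q)p$. By \eqref{radial} and rotation invariance, the two constraints on $z$ hold with probability tending to one. The log-partition functions have variance $O(N)$, by the Poincar\'e inequality. So the bound persists when these constraints are imposed.

\emph{Step 2: one replica.} Prop.~\ref{upper} with $P_0=p'$, $P_1=0$ and $P_2=\tau'$ gives
\[
A_1(m',p'+\tau')\le\Psi(m',p',\tau'):=\frac{\beta m'^2}2+hm'+\ell(m',p')+\frac\alpha2\Big[1+\log\tau'-(1-\beta)\tau'+\frac{p'}{\tau'}-p'\Big].
\]
Regard $\E T=m'$ and $q-\E T^2=0$ as equations for $(b,q)$, with $b$ now a free variable. Their Jacobian determinant is $\mc N>0$. For $m'$ near $m$ they define smooth functions $b(m')$, $q(m')$, $p(m')$, $\tau(m')$, and $db/dm'=(1-\kappa a_3)/\mc N$ at $m'=m$. Both $\partial_{p'}\Psi$ and $\partial_{\tau'}\Psi$ vanish along this curve. Hence $\Phi(m')=\Psi(m',p(m'),\tau(m'))$ satisfies
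\[
\Phi(m)=A,\qquad\Phi'(m')=\beta m'+h-b(m'),\qquad\Phi''(m)=-\mc D/\mc N<0 .
\]
Choose $\varepsilon_0$ so that $\Phi(m')<A$ for $0<|m'-m|\le\varepsilon_0$.

If $\rho'\ge\tau(m')$, take $\tau'=\tau(m')$ and $p'=\rho'-\tau'$. By Lemma~\ref{concave}, $\Psi\le\Phi(m')$, with equality only if $p'=p(m')$. If $0<\rho'<\tau(m')$, take $p'=0$. Since $1/\tau(m')>1-\beta$, we have $\Psi(m',0,\rho')\le\Psi(m',0,\tau(m'))<\Phi(m')$. Thus, for $|m'-m|\le\varepsilon_0$,
\begin{equation}\label{one}
A_1(m',\rho')\le A,\quad\text{with strict inequality unless }(m',\rho')=(m,\rho).
\end{equation}

\emph{Step 3: two replicas.} Write $[a,c]$ for the $2\times2$ matrix with diagonal entries $a$ and off-diagonal entries $c$. We show that
\begin{equation}\label{two}
A_2(m,u,[\rho,v])<2A\quad\text{unless }(u,v)=(q,p).
\end{equation}
We may assume $|v|<\rho$. In \eqref{ub} take $b'=b$, and $\vartheta=0$ unless stated otherwise.

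\emph{Case $|v|\le p$.} Take $P_0=[p,v-c]$, $P_1=0$ and $P_2=[\tau,c]$. Let $T_1,T_2$ be copies of $T$ whose fields have covariance $\alpha\beta(v-c)$. With $s=\alpha\beta c+\vartheta$,
\[
\mc P=2\E\log2\cosh U+\alpha\beta\tau+\E\log(\cosh s+T_1T_2\sinh s).
\]
At $c=\vartheta=0$ the bound equals $2A$. There $\partial_c\mc E=-v/\tau^2=-\beta qv/p$, so the derivative of the bound in $c$ is $\alpha\beta(\E T_1T_2-qv/p)$. As a function of $v$, $\E T_1T_2$ equals $q$ at $v=p$. Its derivative is at most $\alpha\beta a_4=\lambda q/p$, by integration by parts and Cauchy--Schwarz. So for $v<p$ the derivative in $c$ is positive, and a small $c<0$, which is admissible, proves \eqref{two}. For $v=p$, use instead the derivative in $\vartheta$, which is $q-u\ne0$.

\emph{Case $p<v<\rho$.} Take $P_0=[p,p]$, $P_1=(v-p-c)[1,1]$ and $P_2=[\rho-v+c,c]$. With $s=\alpha\beta(v-p-c)$,
\[
\mc P=\alpha\beta(\rho-v+c)+2\E\log\E_1\Big[2\cosh U_s\big(\cosh(\alpha\beta c)+\tanh^2U_s\,\sinh(\alpha\beta c)\big)^{1/2}\Big].
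\]
The eigenvalues of $P_2$ are $\rho-v+2c$ and $\rho-v$, and those of $P_*$ are $\tau+c$ and $\rho-v$. At $c=0$ the bound again equals $2A$. At that point \eqref{lop} gives $\partial_c\mc P\le\alpha\beta qv/p=\alpha v/\tau^2$. Since $\rho-v<\tau$,
\[
\partial_c\mc E=-\frac{v-p}{\tau(\rho-v)}-\frac p{\tau^2}<-\frac v{\tau^2}.
\]
A small $c>0$ proves \eqref{two}.

\emph{Case $-\rho<v<-p$.} Take $P_0=[p,-p]$, $P_1=(|v|-p)[1,-1]$ and $P_2=(\rho-|v|)I$. Then $\mc E$ has the same value as in the previous case at $c=0$. In $\mc P$, the term $2\log\E_1\cosh(b+\zeta)$ becomes $2\log\E_1\sqrt{\cosh(b+\zeta)\cosh(b-\zeta)}$, where $\zeta$ is the centered Gaussian field. Since $b\ne0$, the Cauchy--Schwarz inequality is strict. As $\zeta$ is symmetric, the bound is smaller than $2A$.

\emph{Step 4: conclusion.} The order parameters of two replicas in the window range over a compact set. By \eqref{one} and \eqref{two}, every point other than the AGS point has a neighborhood with pressure less than $2A$. A finite covering and \eqref{conc} show that the event in the statement has pressure at most $2A-c_0$, where $c_0>0$ does not depend on $\delta$. By \eqref{univ}, passing to binary patterns changes this bound, and that of Step 1, by at most $C\delta^2$. For small $\delta$ a gap remains, and \eqref{conc} finishes the proof.
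\end{proof}

\subsection{Cavity equations for the fluctuations}

Stability is not assumed in this subsection, except in Lemma~\ref{invert}. We use the signed replica sums
\[
\ssum_lV_l=\sum_{l\le n}V_l-nV_{n+1},\qquad
\ssum_{l<l'}V_{ll'}=\sum_{l<l'\le n}V_{ll'}-n\sum_{l\le n}V_{l,n+1}+\frac{n(n+1)}2V_{n+1,n+2}.
\]
Here $n$ is at least as large as every replica index singled out elsewhere in the expression. By exchangeability, its choice does not matter. For a function $G$ of $n$ replicas, integration by parts in the patterns (see \eqref{stein}) gives
\begin{equation}\label{ibp}
\Big|\nu(GS^a_\mu)-\beta\,\nu\Big(G\ssum_lq_{al}z^l_\mu\Big)\Big|\le\frac CN\sum_{l\le n+3}\nu\big(|G||z^l_\mu|^3\big).
\end{equation}
Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,L-1]$ and to $0$ on $[L,\infty)$.

\begin{Lem}[Non-condensation]\label{unit}
There are $\eta_0,\delta_1>0$ such that, for $\delta\le\delta_1$ and all even $r\ge2$,
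\[
\|z_\mu\|_r\le C\sqrt r+C\omega_r,\qquad\text{where }\ \omega_r=\sqrt N\,\nu\big(|y_{12}|>\eta_0\text{ or }p_{11}>L-1\big)^{1/r}.
\]
\end{Lem}

\begin{proof}
Write $\zeta_l=z_\mu^l$, and let $G$ be $(\zeta_1-\zeta_2)^{r-1}$ or $\zeta_1^{r-1}$. In both cases $G\ge0$ at $\zeta_1=\delta\sqrt N$ and $G\le0$ at $\zeta_1=-\delta\sqrt N$. The boundary terms therefore have a sign, and integration by parts in $\zeta_1$ gives
\[
\big\langle G\chi(p_{11})(\zeta_1-S_\mu^1)\big\rangle\le\big\langle\partial_{\zeta_1}(G\chi(p_{11}))\big\rangle .
\]
Apply \eqref{ibp}, using $|\zeta_l|^3\le\delta^2N|\zeta_l|$. Then replace $\chi$ by $1$, and $q_{12},q_{13}$ by $q$. By H\"older's inequality, with $E=(\eta_0+\delta^2)\|\zeta_1\|_r+\omega_r$,
\[
\nu\Big(G\Big[\frac{\zeta_1}\tau-\beta q(\zeta_1+\zeta_2-2\zeta_3)\Big]\Big)\le\nu(\partial_{\zeta_1}G)+CE\,\|G\|_{r/(r-1)} .
\]
For the first $G$, antisymmetry reduces the left side to $\|\zeta_1-\zeta_2\|_r^r/(2\tau)$. Hence $\|\zeta_1-\zeta_2\|_r\le C(\sqrt r+E)$. The second $G$ gives $\|\zeta_1\|_r\le C(\sqrt r+\|\zeta_1-\zeta_2\|_r+E)$. For small $\eta_0$ and $\delta_1$, the term $\|\zeta_1\|_r$ in $E$ is absorbed by the left side.
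\end{proof}

Let $\mc V_n$ be the finite-dimensional space of arrays $V=(X_a,Y_{ab},W_{ab})_{a,b\ge1}$ that are invariant under permutations of the indices larger than $n$, with $Y,W$ symmetric and $Y_{aa}=0$. We label the entries, and the corresponding deviations $D_I\in\{x_a,y_{ab},w_{ab}\}$, by indices $I,J$. Pairs $ab$ are unordered.

\begin{Def}\label{MC}
Given $T$, let $s_1,s_2,\dots$ be independent signs with mean $T$. Put $s_I=s_a$ if $D_I=x_a$, and $s_I=s_as_b$ if $D_I=y_{ab}$. For these indices, set
\[
(\mc MV)_I=\E\big[(s_I-\E s_I)\,\mc K\big],\qquad \mc K=\beta\ssum_lX_ls_l+\alpha\beta\ssum_{l<l'}W_{ll'}s_ls_{l'} .
\]
If $D_I=w_{ab}$, put $\hat Y_a=\sum_l^*Y_{al}$ and set
\[
(\mc MV)_I=\beta\Big[\tau^2Y_{ab}+\tau p(\hat Y_a+\hat Y_b)+p^2\ssum_l\hat Y_l\Big].
\]
This defines a linear map of each $\mc V_n$ into itself. Finally, $\mc C_{IJ}=\operatorname{Cov}(s_I,s_J)$ for two indices of type $x$ or $y$. The entry of $\mc C$ for $w_{ab}$ and $w_{ce}$ is $(\bar P_{ac}\bar P_{be}+\bar P_{ae}\bar P_{bc})/\alpha$, and the mixed entries vanish.
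\end{Def}

Given $n$, let $\Delta$ be the largest absolute value of a deviation of the first $n+10$ replicas. Let $\Delta_o$ be the same maximum with the $w_{aa}$ left out. Put
\[
\Gamma=\frac1{\delta^2N^2}\sum_{l\le n+10}\sum_\mu(z^l_\mu)^4\le C,\qquad e_N=\nu(|x_1|>\varepsilon/2)+\nu(p_{11}>L-1).
\]

\begin{Prp}\label{cavity}
Let $f$ be a product of $k$ deviations of the first $n$ replicas, with $0\le k<N$. Let $\Delta_f$ be the maximum of $(k+1)/N$ and the absolute values of its factors. The array $V_I=\nu(fD_I)$ belongs to $\mc V_n$ and satisfies
\begin{equation}\label{cav}
V_I-(\mc MV)_I=\frac1N\sum_J\mc C_{IJ}\,\nu(\partial_Jf)+R_I,
\end{equation}
where $\partial_J=\partial/\partial D_J$ and
\begin{equation}\label{rem}
|R_I|\le C\nu\Big(\Delta_f^k\Big[\Delta_o\Delta+\Gamma+\frac1N\Big]+\frac kN\Delta_f^{k-1}\Delta+\frac{k(k-1)}{N^2}\Delta_f^{k-2}\Big)+C^{k+1}e_N .
\end{equation}
\end{Prp}

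\begin{proof}
It is enough to treat indices $a,b\le n+2$. We write $\simeq$ for equality up to the right side of \eqref{rem}.

\emph{Hidden units.} Let $\chi_1$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Integrate by parts in $z^a_\mu$ against
\[
f\,z_\mu^b\,\chi(p_{aa})\,\chi_1\big(z^a_\mu/(\delta\sqrt N)\big).
\]
There are no boundary terms. Apply \eqref{ibp} and average over $\mu$. The error from \eqref{ibp} is $O(\nu(|f|\Gamma))$. Removing $\chi$ costs $C^{k+1}e_N$. Removing $\chi_1$ costs $C\nu(\Delta_f^k\Gamma)$, because $1\le4(z^a_\mu)^2/(\delta^2N)$ wherever $\chi_1\ne1$. We obtain
\[
\nu\Big(f\Big[p_{ab}-1_{a=b}-\beta\ssum_lq_{al}p_{lb}\Big]\Big)\simeq\frac1K\nu(z^b\cdot\nabla_{z^a}f).
\]
Expand the bracket in the deviations. The constant term is $p/\tau-\beta q\tau=0$, and the quadratic term is $O(\Delta_o\Delta)$. Hence
\[
E_{ab}:=\frac{W_{ab}}\tau-\beta q\ssum_lW_{lb}-\beta\tau Y_{ab}-\beta p\hat Y_a\simeq\frac1K\nu(z^b\cdot\nabla_{z^a}f).
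\]
Now form $\tau E_{ab}+p\sum_l^*E_{lb}$. Since $p/\tau=\beta q\tau$, the left side becomes $W_{ab}-(\mc MV)_I$. On the right side use $z^b\cdot\nabla_{z^a}p_{ce}=1_{a=c}\,p_{be}+1_{a=e}\,p_{bc}$. Replacing $p_{be},p_{bc}$ by $\bar P_{be},\bar P_{bc}$, and $K$ by $\alpha N$, gives \eqref{cav}.

\emph{Visible neurons.} In this part $s_l=\sigma_N^l$. A superscript $-$ means that site $N$ is deleted from the sums defining $m_a$ and $q_{ab}$. Each factor of $f$ moves by at most $1/N$, so $|f^-|\le e\Delta_f^k$. Condition the state further on $|x^-|\le\varepsilon-1/N$, so that the window no longer involves $\sigma_N$. This changes the average of a bounded function $G$ by at most $Ce_N\sup|G|$.

In the exponent of \eqref{gibbs}, replace the terms containing $\sigma_N$ by
\[
\sigma_N\Big(b+t\beta x^-+\sqrt{\frac{t\beta}N}\sum_\mu\xi_N^\mu z_\mu+\sqrt{(1-t)\alpha\beta p}\;g\Big)+\frac{(1-t)\beta|z|^2}{2N},
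\]
and call $\nu_t$ the corresponding average. Then $\nu_1$ is the conditioned state. Under $\nu_0$, the $s_l$ are independent of everything else and have the law given in Def.~\ref{MC}. Integration by parts, with \eqref{stein} for binary patterns, gives
\begin{equation}\label{stream}
\frac d{dt}\nu_t(G)=\nu_t(G\mc K^-)+O\Big(\nu_t\big(|G|(\Gamma+N^{-1})\big)\Big),\qquad
\mc K^-=\beta\ssum_lx_l^-s_l+\alpha\beta\ssum_{l<l'}w_{ll'}s_ls_{l'} .
\end{equation}
The terms in $p_{ll}$ are cancelled by the last term of the interpolation. Since $\mc K^-$ and $\Gamma$ are bounded, Gr\"onwall's lemma gives $\nu_t(G)\le C\nu_1(G)$ for $G\ge0$. Consequently
\begin{equation}\label{first}
|\nu_t(G)-\nu_0(G)|\le C\nu_1\big(|G|(\Delta_o+\Gamma+N^{-1})\big).
\end{equation}

Let $\dot s_I$ be $s_a-m$ or $s_as_b-q$. By symmetry between the sites,
\[
V_I=\nu(f\dot s_I)=\nu(f^-\dot s_I)+\nu\big((f-f^-)\dot s_I\big).
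\]
We have $\nu_0(f^-\dot s_I)=0$. By \eqref{stream} and \eqref{first}, the first term is $\simeq\nu_0(f^-\dot s_I\mc K^-)$. This average factorizes. By \eqref{first} again, $\nu_0(f^-x_l^-)\simeq X_l$ and $\nu_0(f^-w_{ll'})\simeq W_{ll'}$ for $l\ne l'$. So the first term is $\simeq(\mc MV)_I$. For the second term, Taylor's formula gives
\[
f-f^-=\frac1N\sum_Js_J(\partial_Jf)^-+O\Big(\frac{k(k-1)}{N^2}\Delta_f^{k-2}\Big),
\]
where $J$ runs over the indices of type $x$ and $y$. Passing to $\nu_0$, factorizing and passing back yields the source term in \eqref{cav}.
\end{proof}

\begin{Lem}\label{invert}
If the solution is strictly stable, then $1-\mc M$ is invertible on every $\mc V_n$.
\end{Lem}

\begin{proof}
We first record two identities, valid for any AGS solution. Average $\mc K$ over the two extra replicas in the signed sums, and expand it in the variables $s_l-T$. The coefficient of $(s_l-T)(s_{l'}-T)$ is $\alpha\beta W_{ll'}$. The coefficient of $s_l-T$ is $\beta X_l+\alpha\beta T\sum_{l'}^*W_{ll'}1_{l'\ne l}$. Write $\mc MV=(\tilde X,\tilde Y,\tilde W)$.

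For distinct $a,b,c,e$, put $\square Y=Y_{ab}-Y_{ae}-Y_{cb}+Y_{ce}$. The expansion gives
\begin{equation}\label{replicon}
\square\tilde Y=\alpha\beta a_4\,\square W,\qquad\square\tilde W=\beta\tau^2\,\square Y .
\end{equation}
Suppose now that all $\square Y$ and $\square W$ vanish. Off the diagonal we can then write $Y_{ab}=Y^0+Y'_a+Y'_b$ with $Y'_a=0$ for $a>n$, and likewise for $W$. Write also $X_a=X^0+X'_a$. Let $b,c>n$ be distinct and different from $a$. Then $\hat Y_a-\hat Y_c=-2Y_a'$, and the same holds for the off-diagonal sums of $W$. Hence
\begin{equation}\label{long}
\tilde X_a-\tilde X_c=\beta a_1X'_a-2\alpha\beta a_2W'_a,\quad
\tilde Y_{ab}-\tilde Y_{cb}=\beta a_2X'_a+\alpha\beta a_3W'_a,\quad
\alpha\beta(\tilde W_{ab}-\tilde W_{cb})=\kappa Y'_a .
\end{equation}

Let $V=\mc MV$. Since $\lambda\ne1$, \eqref{replicon} shows that $\square Y=\square W=0$. After eliminating $W_a'$, \eqref{long} is a homogeneous system for $(X'_a,Y'_a)$ with determinant $\mc D\ne0$. So $X$ is constant, and $Y,W$ are constant off the diagonal. For such arrays, Def.~\ref{MC} gives
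\[
X^0=\beta a_1X^0-\alpha\beta a_2W^0,\qquad Y^0=2\beta a_2X^0+\alpha\beta a_3W^0,\qquad\alpha\beta W^0=\kappa Y^0 .
\]
The determinant is again $\mc D$. Thus $X=Y=0$, and then $W=\tilde W=0$.
\end{proof}

\begin{Lem}\label{susc}
Suppose that $R_I=o(1/N)$ whenever $f$ is a single $x_a$ or $y_{ab}$. Then $(1-\lambda)\chi_N^{SG}\to a_4$ and $\mc D\chi_N\to\mc N$.
\end{Lem}

\begin{proof}
Equation \eqref{cav} is linear in $f$. Take first $f=y_{12}-y_{14}-y_{32}+y_{34}$, and form $\square$ with these four indices. Then $\square Y=\nu(f^2)=4\chi_N^{SG}/N$, and $\E(s_1-s_3)^2(s_2-s_4)^2=4a_4$. By \eqref{replicon}, up to $o(1/N)$,
\[
\square Y=\alpha\beta a_4\,\square W+\frac{4a_4}N,\qquad\square W=\beta\tau^2\,\square Y .
\]
This gives the first limit.

Take next $f=x_1-x_2$. The array $V\in\mc V_2$ is odd under the exchange of the indices $1$ and $2$. It therefore has the form used in \eqref{long}, with $X_1'=\chi_N/N$. Up to $o(1/N)$,
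\[
X_1'=a_1(\beta X_1'+N^{-1})-2\kappa a_2Y_1',\qquad Y_1'=a_2(\beta X_1'+N^{-1})+\kappa a_3Y_1' .
\]
Eliminating $Y_1'$ gives $\mc DX_1'=\mc N/N+o(1/N)$.
\end{proof}

\subsection{Control of the remainder and conclusion of the proofs}

\begin{proof}[Proof of Thm.~\ref{main}]
Clearly (iii) implies (i).

\emph{(ii) implies (iii).} Take $n=2$, and let $\eta\le\eta_0$ be a constant fixed below. By Prop.~\ref{ldp}, for small windows, $\nu(\Delta>\eta)+e_N\le C'e^{-c'N}$. This is at most $(C'r/N)^{r/2}$ for every even $r$, after enlarging $C'$. Lemma~\ref{unit} then gives $\|z_\mu\|_r\le C'\sqrt r$. Since $\Gamma\le C'\max_{l,\mu}(z^l_\mu)^2/N$, it follows that
\[
\|\Gamma\|_r\le C'(r+\log N)/N\le C'\sqrt{r/N}\qquad(2\le r\le N).
\]
Let $r\le N$ be even, and put $M_r=\|\max(\Delta,r/N)\|_r$. Apply Prop.~\ref{cavity} to $f=D_I^{r-1}$, for $D_I=x_1,y_{12},w_{11},w_{12}$. In each case, Lemma~\ref{invert} bounds $V_I=\nu(D_I^r)$ by $C$ times the largest entry on the right side of \eqref{cav}. Moreover $\nu(\Delta^r)\le C\sum_I\nu(D_I^r)$. Splitting according to whether $\Delta\le\eta$, and using H\"older's inequality, we find
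\[
M_r^r\le C\eta M_r^r+C'\sqrt{\frac rN}\,M_r^{r-1}+C\frac rN\,M_r^{r-2}+\Big(\frac{C'r}N\Big)^{r/2}.
\]
The constant $C$ depends neither on $r$ nor on the window, so we may fix $\eta$ with $C\eta\le1/2$. Then $M_r\le C'\sqrt{r/N}$. Markov's inequality, with $r$ a small multiple of $Nt^2$, proves (iii) for bounded $t$. For larger $t$, (iii) follows from \eqref{radial}.

\emph{(i) implies (ii).} Fix a window with $\delta\le\delta_1$ in which (i) holds. Then $e_N=O(N^{-2})$ and $\omega_4=O(1)$. Lemma~\ref{unit} with $r=4$ gives $\nu(\Gamma)=O(1/N)$. In \eqref{cav} take $f=D_I=w_{11}$. Every term other than $V_I$ tends to zero, and so $\|\Delta\|_2\to0$.

Now let $f$ be a single $x_a$ or $y_{ab}$. For every $\eta>0$,
\[
\nu(\Delta_f\Delta_o\Delta)\le\|\Delta_f\|_4\|\Delta_o\|_4\|\Delta\|_2=o(1/N),\qquad
\nu(\Delta_f\Gamma)\le\eta\,\nu(\Gamma)+O(\eta^{-4}N^{-2}).
\]
Hence $R_I=o(1/N)$, and Lemma~\ref{susc} applies. Since $\chi_N^{SG}\ge0$ and $a_4>0$, the first limit forces $\lambda<1$. Then $\mc N>0$ by Lemma~\ref{concave}. Since $\chi_N\ge0$, the second limit forces $\mc D>0$.
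\end{proof}

\begin{proof}[Proof of Thm.~\ref{clt}]
For each fixed $r$, the preceding proof gives $\|\Delta\|_r=O(N^{-1/2})$ and $\|z_\mu\|_r=O(1)$. Thus $\|\Gamma\|_r=O(1/N)$, and for fixed $k$ the remainder in \eqref{cav} is $O(N^{-k/2-1})$. Let $\mc S=(1-\mc M)^{-1}\mc C$, defined column by column through Lemma~\ref{invert}. Then
\[
\nu(D_If)=\frac1N\sum_J\mc S_{IJ}\,\nu(\partial_Jf)+O(N^{-k/2-1}).
\]
The case $k=0$ bounds the means. The case $k=1$ identifies $\mc S$ as the limiting covariance. By induction on $k$, the moments of the $\sqrt ND_I$ converge to those given by Wick's formula, which determine the Gaussian law. The two susceptibilities follow from Lemma~\ref{susc}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{equil}]
By \eqref{radial}, it is enough to show that the complement of a fixed small window has exponentially small averaged probability. Put $F_h(b')=F(b')-(b'-h)^2/(2\beta)$, and note that $F$ is even. For every $b'$,
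\[
\frac{\beta m_\sigma^2}2+hm_\sigma\ge b'm_\sigma-\frac{(b'-h)^2}{2\beta},
\]
with equality when $b'=\beta m_\sigma+h$.

Consider first Gaussian patterns. The total pressure is at least $F_h(b)$, whereas configurations with $m_\sigma$ near $m'$ have pressure at most $F_h(\beta m'+h)$. By the uniqueness assumption and \eqref{conc}, the event $|m_\sigma-m|>\varepsilon$ is exponentially unlikely, given $m_\sigma>0$ if $h=0$. So is the event $\max_\mu|z_\mu|>\delta\sqrt N$, by rotation invariance. This proves the Gaussian case. With \eqref{one}, it also shows that $F_h(b)\le A$.

Now take binary patterns and $h>0$. The total pressure is at least $A$, by Step 1 of Prop.~\ref{ldp} and \eqref{univ} with $\delta\to0$. For the upper bound we use the decomposition of \cite{ABCHIM}. Fix $\delta'<\delta$. When $p_{11}\le L$, the set $S$ of units with $|z_\mu|>\delta'\sqrt N$ has bounded size. So there are only polynomially many choices of $S$.

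Fix $S$. Up to an arbitrarily small mesh, fix also $v=\sqrt{\beta/N}\,z_S$ and $b'=\beta m_\sigma+h$. Make the patterns outside $S$ Gaussian, using \eqref{univ}. Put $B=(b'^2+|v|^2)^{1/2}$. By Thm.~\ref{fields}, this piece has pressure at most
\[
F(B)-\frac{|v|^2+(b'-h)^2}{2\beta}+C\delta'^2=F_h(B)-\frac h\beta(B-b')+C\delta'^2 .
\]
The continuous function $F_h(B)-h(B-b')/\beta$ of $(b',|v|)$ attains its maximum $F_h(b)$ only at $(b,0)$. Outside the window it is therefore at most $A-c_0$, where $c_0>0$ does not depend on $\delta'$. Take $\delta'$ small, and conclude by \eqref{conc} and a union bound.
\end{proof}

\section{Discussion and outlook}\label{s5}

For a retrieval solution of the AGS equations, self-averaging at rate $N^{-1/2}$ is equivalent to two explicit inequalities. Under them, the fluctuations are Gaussian. The limiting spin-glass susceptibility diverges at the AT line, and the magnetic one diverges at the part of the spinodal line where $\lambda<1$. The limiting law is the same for binary and Gaussian non-retrieved patterns, so the universality of the quenched noise extends from the pressure to the fluctuations of the order parameters.

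The comparison with the hard and soft spin glasses is used twice. It gives the lower bound on the pressure. It also shows that the inequality needed for two coupled replicas of the network follows from the one known for the SK model.

Some questions remain open. On the two critical lines we prove only that the SAP fails, and we do not find the scale of the fluctuations. For binary patterns at $h=0$ we describe each retrieval state, but not the weights with which the Gibbs measure mixes them. Finally, Prop.~\ref{upper} uses only the boundedness of the visible neurons and the rotation invariance of the hidden layer, so it may be useful for other networks with Gaussian hidden units.

\appendix
\section{Universality estimates for binary patterns}\label{app}

The arguments below are of the kind used in \cite{CH}, \cite[App.~A]{ABBFP} and \cite{ABCHIM}. For a uniform sign $\xi$ and a smooth $\psi$, the error bound of the trapezoidal rule gives
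\[
|\E\,\xi\psi(\xi)-\E\,\psi'(\xi)|\le\frac13\sup_{|x|\le1}|\psi'''(x)| .
\]
Consider a Gibbs measure supported on $|z_\mu|\le\delta\sqrt N$, with $\delta\le1$. Suppose that it depends on $\xi_i^\mu$ only through the factor $\exp(\sqrt{t\beta/N}\,\xi_i^\mu\sigma_iz_\mu)$, with $t\le1$. Moving $\xi_i^\mu$ within $[-1,1]$ changes all weights by a bounded factor. Each derivative in $\xi_i^\mu$ inserts $\sqrt{t\beta/N}\sum^*_l\sigma_i^lz_\mu^l$. Hence, for a function $G$ of $n$ replicas,
\begin{equation}\label{stein}
\big|\E\,\xi_i^\mu\langle G\rangle-\E\,\partial_{\xi_i^\mu}\langle G\rangle\big|\le C\Big(\frac tN\Big)^{3/2}\sum_{l\le n+3}\E\big\langle|G||z_\mu^l|^3\big\rangle .
\end{equation}
For Gaussian patterns the left side vanishes.

Let $\mc A$ be a set of configurations of one or two replicas on which $\max_\mu|z^a_\mu|\le\delta\sqrt N$ and $p_{aa}\le L$. Interpolate along $\sqrt t\,\xi^{\rm bin}+\sqrt{1-t}\,\xi^{\rm Gauss}$. In the $t$-derivative of $\E\log Z(\mc A)$, the terms produced by exact integration by parts cancel. By \eqref{stein}, applied to the coupled system, what remains is at most
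\[
\frac C{N^2}\sum_{i,\mu,a}\E\big\langle(z^a_\mu)^4\big\rangle_t\le C\delta^2N .
\]
Therefore
\begin{equation}\label{univ}
\frac1N\big|\E\log Z^{\rm bin}(\mc A)-\E\log Z^{\rm Gauss}(\mc A)\big|\le C\delta^2 .
\end{equation}
The same proof applies when only some patterns are replaced, and the bound $|z_\mu|\le\delta\sqrt N$ is imposed only on the corresponding units.

\end{document}
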